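\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumptionA}{Assumption A1}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Dimension-Free Functional Central Limit Theorem\\ for Constant Sample-averaged Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online confidence intervals for Q-learning rest on a functional central limit theorem (FCLT). For a constant step size $\eta$ and batch size $B$, the existing FCLT says neither how large the limiting variance is nor how long the algorithm must run before the limit is accurate. We answer both questions with bounds that do not depend on the number of states, the number of actions, or any gap between actions. Let $H=1/(1-\gamma)$ be the effective horizon and let $\eta\le B/H$. In every finite Markov decision process with rewards in $[0,1]$, each entry of the average of $T$ iterates is sub-Gaussian about its mean, with variance proxy $O(H^3/(BT))$. Its normalized partial-sum process is within $O(H^{3/2}N^{-1/2}\log^4N)$ of a Brownian motion, where $N=\eta T/H$. Two-state examples show that the variance bound is optimal and that the rate is optimal up to the logarithm. Larger step sizes are covered at the price of an explicit factor. We also bound the coverage error of random scaling intervals.
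\end{abstract}

\section{Introduction}

Reinforcement learning (RL) algorithms learn from random rewards and transitions, so their output should come with a measure of uncertainty. Random scaling provides one at little cost. It studentizes the average of the iterates by a functional of their partial sums, and it is justified whenever those sums satisfy a functional central limit theorem (FCLT). \citet{panda2026} follow this route for sample-averaged Q-learning with constant step size $\eta$ and batch size $B$. Their main theorem states that, for sufficiently small $\eta$, the iterates have a unique stationary distribution, the stationary error is $O(\eta^{1/2})$, and an FCLT holds about the stationary mean.

That theorem concerns one fixed Markov decision process (MDP). In applications the state and action spaces are large, the horizon $H=1/(1-\gamma)$ is long, and many actions are tied or nearly tied. Quantitative Gaussian approximations for Q-learning linearize the Bellman operator at $Q^*$, which is not possible at a general tie. Arguments that avoid linearization, such as the bounded differences inequality, bound the limiting variance by $H^4$. The corresponding order for evaluating a fixed policy is $H^3$.

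Our main contribution is to show that maximizing over actions does not increase the worst-case order of the fluctuations, however many actions compete. For $\eta\le B/H$ and for all MDPs, we prove that a stationary iterate has sub-Gaussian fluctuations of order $H\sqrt{\eta/B}$ and that the limiting variance is $O(H^3)$. We also prove the FCLT at the rate $(\eta T/H)^{-1/2}$, up to a logarithmic factor. All constants are universal, and all three orders are attained. The bias can be $\sqrt H$ times larger than the fluctuations, so these results do not follow from bounds on the distance to $Q^*$. The key observation is that the conditional expectation of the sensitivity of the output to one entry of the table is a supermartingale, up to a factor $1-\eta$ per step. Its quadratic variation controls the effect of choosing actions after seeing the noise.

Section 2 discusses earlier work, and Section 3 defines the algorithm. Section 4 states the main theorem and applies it to random scaling. Section 5 gives two examples that establish sharpness, and Section 6 concludes. All proofs are in the appendix.

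\section{Literature Review}

Random scaling comes from time series analysis \citep{kiefer2000}. \citet{lee2022} turn it into an online procedure for stochastic gradient descent (SGD), and \citet{keslin2026} prove strong Gaussian approximations for SGD with a constant learning rate. \citet{xie2022} establish an FCLT for constant step size stochastic approximation, including Q-learning. \citet{panda2026} extend it to constant batches. These last two papers are the closest to ours. \citet{panda2024} treat growing batches with decreasing step sizes.

For Q-learning with decreasing step sizes, \citet{li2023} prove an FCLT centered at $Q^*$. They assume that the Bellman operator is linear near $Q^*$ up to a quadratic remainder. Under conditions of this type, \citet{bonnerjee2026} obtain strong approximations, and \citet{liu2026} obtains the sharp Wasserstein rate $\widetilde O(T^{-1/2})$ for the synchronous average, with problem-dependent constants. \citet{rubtsov2026} give a high-dimensional Gaussian approximation under a positive action gap. For constant step sizes, \citet{zhangxie2024} study the stationary distribution and its bias, and \citet{zhang2024} show that nonsmoothness can make the bias of order $\sqrt\eta$. Our theorem keeps the stationary centering of \citet{panda2026} and needs no smoothness or gap.

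The dependence on the horizon has mostly been studied for the estimation error. \citet{azar2013} show that accuracy $\varepsilon$ requires about $H^3/\varepsilon^2$ samples per state-action pair in the minimax sense. \citet{li2024}, improving on \citet{wainwright2019}, show that Q-learning requires $H^4/\varepsilon^2$ up to logarithms, and trace the loss to overestimation. Our result shows that the averaged iterate concentrates about its own mean at the $H^3$ rate in every MDP.

Our proofs borrow several tools. We use the entropy method and Herbst's argument \citep{blm2013}, and a pathwise form of the total variance argument of \citet{azar2013}. Bounding the effect of a sample by its weight along an optimal path is familiar from first-passage percolation \citep{kesten1993}. The passage from concentration to a Brownian coupling follows the conditioning scheme of \citet{berkes2014} and uses a theorem of \citet{sakhanenko1985}. For one fixed MDP, the results of \citet{berkes2014} already give a strong approximation with unspecified constants. What is new here is the concentration inequality of Lemma~\ref{lem:conc}, which makes the approximation uniform over MDPs at the correct scale.

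\section{Problem Setup}

Consider an MDP with finite state space $\cS$, finite action space $\cA$, discount factor $\gamma\in(0,1)$, transition kernel $P$ and random reward $R$. We write $x=(s,a)$ and regard Q-functions as vectors in $\R^d$, where $d=|\cS||\cA|$. The optimal Q-function $Q^*$ is the fixed point of
\[
\cT(Q)(x)=\E R(x)+\gamma\sum_{s'}P(s'\mid x)\max_{a'}Q(s',a').
\]
At step $t$, a generative model returns $B$ samples $(R_{t,i}(x),S'_{t,i}(x))$, $1\le i\le B$, of the reward and next state for each pair $x$. The samples are independent over $(t,x,i)$, and their law depends only on $x$. For a step size $\eta\in(0,1]$, sample-averaged Q-learning is the recursion
\begin{equation}\label{eq:update}
Q_t(x)=(1-\eta)Q_{t-1}(x)+\frac{\eta}{B}\sum_{i=1}^B\Big\{R_{t,i}(x)+\gamma\max_{a'}Q_{t-1}(S'_{t,i}(x),a')\Big\}.
\end{equation}
The case $B=1$ is ordinary synchronous Q-learning. We set
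\[
H=\frac1{1-\gamma},\qquad K=\Big(1+\frac{\eta H}{B}\Big)^{1/2},\qquad N=\frac{\eta T}{H},\qquad \bar Q_T=\frac1T\sum_{t=1}^TQ_t .
\]
The recursion forgets its past in about $H/\eta$ steps, so $N$ is the length of the run in these units. Note that $K\le\sqrt2$ when $\eta\le B/H$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

\section{Asymptotic Results}

We first state the main theorem and then deduce a guarantee for random scaling. The only condition on the MDP is the one used by \citet{panda2026}.

\begin{assumptionA}
For every $x\in\cS\times\cA$, the reward $R(x)$ takes values in $[0,1]$.
\end{assumptionA}

\subsection{Dimension-free Functional Central Limit Theorem}

\begin{theorem}\label{thm:main}
Under Assumption A1, the following hold for every $\eta\in(0,1]$ and $B\ge1$.
\begin{enumerate}
\item The recursion \eqref{eq:update} has a unique stationary distribution, which is supported on $[0,H]^d$.
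\end{enumerate}
Let $(Q_t)$ be stationary, let $\mu=\E Q_t$, and let $u\in\R^d$ satisfy $\|u\|_1\le1$.
\begin{enumerate}
\setcounter{enumi}{1}
\item For all $\lambda\in\R$ and $T\ge1$,
\begin{align}
\log\E\exp\{\lambda u^\top(Q_t-\mu)\}&\le108\,\lambda^2K^2\,\frac{\eta H^2}{B},\label{eq:last}\\
\log\E\exp\{\lambda u^\top(\bar Q_T-\mu)\}&\le108\,\lambda^2K^2\,\frac{H^3}{BT}.\label{eq:avg}
\end{align}
\item The series $\Sigma=B\sum_{j\in\mathbb Z}\Cov(Q_0,Q_j)$ converges, and $u^\top\Sigma u\le216K^2H^3$. As $T\to\infty$, the process
\[
W_T(r)=\sqrt{\frac BT}\sum_{t=1}^{\lfloor rT\rfloor}(Q_t-\mu),\qquad0\le r\le1,
\]
converges weakly to a Brownian motion with covariance $\Sigma$. Moreover, whenever $N\ge8$, there is a coupling of $W_T$ with a standard one-dimensional Brownian motion $M$ such that, for $p=\log N$,
\begin{equation}\label{eq:rate}
\Big\|\sup_{0\le r\le1}\big|u^\top W_T(r)-(u^\top\Sigma u)^{1/2}M(r)\big|\Big\|_{L^p}\le CKH^{3/2}\,\frac{\log^4N}{\sqrt N}.
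\end{equation}
\end{enumerate}
The weak convergence holds from any initial value. The bound \eqref{eq:rate} holds from any initial value in $[0,H]^d$ after a burn-in of at least $\frac{H}{2\eta}\log\frac B\eta$ steps.
\end{theorem}

Statement 1 is a standard contraction argument and is included for completeness. The improvement lies in statements 2 and 3, whose bounds involve neither $|\cS|$ nor $|\cA|$. They have the following consequences in the maximum norm.

\begin{corollary}\label{cor:sup}
In the stationary setting of Theorem~\ref{thm:main},
\[
0\le\E\|Q_t-Q^*\|_\infty-\|\mu-Q^*\|_\infty\le21KH\sqrt{\frac{\eta\log(2d)}{B}},
\]
and $0\le\mu(x)-Q^*(x)\le21KH^2\sqrt{\eta\log|\cA|/B}$ for every $x$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\bar Q_T-\mu\|_\infty\le21K\sqrt{\frac{H^3\log(2d/\delta)}{BT}}.
\]
\end{corollary}

The first two bounds recover the $O(\eta^{1/2})$ estimate of \citet{panda2026}, so Theorem~\ref{thm:main} contains all three parts of their theorem. The bound on the bias serves only this purpose, and we do not claim that its power of $H$ is sharp.

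\subsection{Uniform inference via Random Scaling}

Fix a pair $x$ and a level $\alpha\in(0,1)$. Let $z_\alpha$ be the $(1-\alpha)$-quantile of
\[
|M(1)|\Big/\Big(\int_0^1\{M(r)-rM(1)\}^2dr\Big)^{1/2};
\]
see \citet{abadir1997} for its values. The random scaling interval is
\[
I_T=\bar Q_T(x)\pm z_\alpha\sqrt{\frac{\widehat D_T}{BT}},\qquad
\widehat D_T=\frac{B}{T^2}\sum_{k=1}^T\Big\{\sum_{t=1}^k\big(Q_t(x)-\bar Q_T(x)\big)\Big\}^2 .
\]

\begin{theorem}\label{thm:rs}
Suppose that Assumption A1 holds, $\Sigma_{xx}>0$ and $N\ge8$. For the stationary process, or after the burn-in of Theorem~\ref{thm:main},
\[
\big|\Prob\{\mu(x)\in I_T\}-(1-\alpha)\big|\le C(1+z_\alpha)\Big(\frac{K^2H^3}{\Sigma_{xx}}\Big)^{1/2}\frac{\log^4N}{\sqrt N}.
\]
\end{theorem}

The coverage therefore tends to $1-\alpha$ along any sequence of problems for which $N\to\infty$ and $\Sigma_{xx}/(K^2H^3)$ stays bounded away from zero. The state and action spaces may grow arbitrarily fast.

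The target of the interval is $\mu(x)$. Since $Q^*\le\mu$, its upper endpoint is also an upper confidence limit for $Q^*(x)$. Corollary 1 and Theorem 2 of \citet{panda2026} are stated with $Q^*$ in place of $\mu$. For fixed $\eta$ and $B$ that centering requires $\mu=Q^*$, which fails in the second example below.

\section{Examples}

We examine two problems that can be analyzed for all $\eta\in(0,1]$ and $B\ge1$. Let $\gamma\ge1/2$, $\cS=\{0,1\}$, $\cA=\{1,2\}$ and $\nu=(1-\gamma)/576$. Call an action at state $1$ \emph{active} if it pays reward $1$, leads to state $0$ with probability $\nu$, and otherwise stays at state $1$. Every other state-action pair pays $0$ and leads to state $0$. Adding more pairs of the latter kind extends the examples to larger $\cS$ and $\cA$. Throughout this section, $x=(1,1)$ and $(Q_t)$ is stationary.

\subsection{Single-Action Problem}

\begin{proposition}\label{prop:one}
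If only action $1$ is active, then $\Var Q_t(x)\ge c\eta H^2/B$ and $\Sigma_{xx}\ge cH^3$. If also $\eta\le B/H$ and $N\ge8$, then every coupling of $W_T$ with a standard Brownian motion $M$ satisfies
\[
\E\sup_{0\le r\le1}\big|W_T(r)(x)-\Sigma_{xx}^{1/2}M(r)\big|\ge cH^{3/2}N^{-1/2}.
\]
\end{proposition}

Thus, for $\eta\le B/H$, the bounds \eqref{eq:last} and \eqref{eq:avg} and the bound on $\Sigma$ are optimal up to constants. The bound \eqref{eq:rate} is optimal up to the factor $\log^4N$.

\subsection{Tied-Action Problem}

The second problem adapts the overestimation example of \citet{li2024} to the stationary regime with batches.

\begin{proposition}\label{prop:two}
If both actions are active, then $\mu(x)-Q^*(x)\ge cH\min\{1,\sqrt{\eta H/B}\}$.
\end{proposition}

For $\eta\le B/H$, this bias exceeds the standard deviation allowed by \eqref{eq:last} by a factor of order $\sqrt H$. For $\eta\ge B/H$, it is a constant fraction of the whole range $[0,H]$. So the range $\eta\le B/H$, on which Theorem~\ref{thm:main} is sharp, contains every choice of $(\eta,B)$ whose worst-case error is small compared with $H$.

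\section{Conclusion}

We proved a quantitative FCLT for constant sample-averaged Q-learning that is uniform over finite MDPs, and used it to bound the coverage error of random scaling. For $\eta\le B/H$, the worst-case fluctuations have the same order as those of policy evaluation on two states. We leave three questions open: (i) whether the factor $K$ is necessary when $\eta>B/H$; (ii) the correct power of the logarithm in \eqref{eq:rate}; and (iii) whether similar bounds hold for asynchronous updates along a single trajectory.

\appendix
\section*{Appendix}

We use the notation
\[
h=1-\gamma,\qquad n=B/\eta,\qquad\rho=1-\eta h,\qquad\ell=\frac1{1-\rho}=\frac H\eta,
\]
so that $K^2=1+H/n$ and $N=T/\ell$. Put $q_t=hQ_t$ and $v_t(s)=\max_aq_t(s,a)$. Then \eqref{eq:update} becomes
\begin{equation}\label{eq:norm}
q_t(x)=(1-\eta)q_{t-1}(x)+\frac1n\sum_{i=1}^BY_{t,i}(x),\qquad Y_{t,i}(x)=hR_{t,i}(x)+\gamma v_{t-1}(S'_{t,i}(x)).
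\end{equation}
For a scalar random variable, $\|\cdot\|_p$ denotes the $L^p$ norm.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Stationary distribution}

For any value of the samples, the map $q_{t-1}\mapsto q_t$ preserves $[0,1]^d$ and is a $\rho$-contraction of $(\R^d,\|\cdot\|_\infty)$. Index the samples by $t\in\mathbb Z$ and start from $0$ at time $t_0$. As $t_0\to-\infty$, each $q_t$ converges uniformly in the samples. The limit is a stationary solution with values in $[0,1]^d$. Any other solution driven by the same samples approaches it at rate $\rho^t$, so the stationary distribution is unique. This proves statement 1.

\subsection{Concentration}

Start \eqref{eq:norm} at a finite time $t_0$ from a deterministic point of $[0,1]^d$. Fix deterministic vectors $u_t\in[0,\infty)^d$ for $t_0<t\le t_1$, put $u_{t_0}=0$, and define
\[
Z=\sum_tu_t^\top q_t,\qquad U=\sum_t\|u_t\|_1,\qquad m_t=\sum_{k=t}^{t_1}\rho^{k-t}\|u_k\|_1 .
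\]
Let $\pi_t$ be the greedy policy of $q_t$, with a fixed rule for breaking ties. Define a random nonnegative matrix $L_t$ by
\[
(L_tf)(x)=(1-\eta)f(x)+\frac\gamma n\sum_{i=1}^Bf\big(S'_{t,i}(x),\pi_{t-1}(S'_{t,i}(x))\big).
\]
Define the \emph{sensitivities} backward in time by $O_{t_1}=u_{t_1}$ and $O_{t-1}=u_{t-1}+L_t^\top O_t$. They depend on both past and future samples. The rows of $L_t$ sum to $\rho$, and $L_t\ge(1-\eta)I$ entrywise. Hence, for every value of the samples,
\begin{equation}\label{eq:O}
\|O_t\|_1=m_t\le U,\qquad\eta\sum_tm_t\le HU,\qquad O_{t-1}(x)\ge(1-\eta)O_t(x)\ge0 .
\end{equation}

We also need running means. For fixed $(t,x)$, let $w_i=1-\eta+i/n$ and
\[
y_{t,0}(x)=q_{t-1}(x),\qquad y_{t,i}(x)=\frac{w_{i-1}y_{t,i-1}(x)+Y_{t,i}(x)/n}{w_i},\quad1\le i\le B .
\]
These lie in $[0,1]$, and $y_{t,B}(x)=q_t(x)$ because $w_B=1$.

\begin{lemma}\label{lem:path}
The following hold for every value of the samples.
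\begin{enumerate}
\item[(a)] Replace the single sample $(t,x,i)$ by another value, and mark the resulting quantities with a prime. Then
$Z-Z'\le n^{-1}O_t(x)\,|Y_{t,i}(x)-Y'_{t,i}(x)|$. In particular, $|Z-Z'|\le m_t/n$.
\item[(b)] $\displaystyle\sum_{t,x,i}O_t(x)\{Y_{t,i}(x)-y_{t,i-1}(x)\}^2\le(n/2+2H)U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $q_t-q_t'$ vanishes except at $x$, where it equals $(Y_{t,i}(x)-Y'_{t,i}(x))/n$. For $k>t$ we have $v_{k-1}(s)-v'_{k-1}(s)\le(q_{k-1}-q'_{k-1})(s,\pi_{k-1}(s))$, and therefore $q_k-q_k'\le L_k(q_{k-1}-q'_{k-1})$. Iterating gives $Z-Z'\le O_t^\top(q_t-q_t')$. The second claim follows by exchanging the two values of the sample.

(b) Let $\psi(y)=y(1-y)$, applied entrywise to vectors. Dropping $(t,x)$ from the notation, we have the identity
\[
w_i\psi(y_i)=w_{i-1}\psi(y_{i-1})+\frac{\psi(Y_i)}n+\frac{w_{i-1}}{nw_i}(Y_i-y_{i-1})^2 .
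\]
Since $\psi$ is concave and nonnegative on $[0,1]$, we have $\psi(Y_i)\ge\gamma\psi(v_{t-1}(S'_i))$. Summing over $i$ gives
\[
V_t(x):=\sum_{i=1}^B\frac{w_{i-1}}{nw_i}(Y_i-y_{i-1})^2\le\big(\psi(q_t)-L_t\psi(q_{t-1})\big)(x).
\]
Because $L_t^\top O_t=O_{t-1}-u_{t-1}$, the weighted sum telescopes:
\[
\sum_{t>t_0}O_t^\top V_t\le\sum_tu_t^\top\psi(q_t)-O_{t_0}^\top\psi(q_{t_0})\le U/4 .
\]
We have $w_{i-1}/w_i\ge1/2$ if $i\ge2$ or $\eta\le1/2$. In the remaining case, $(Y_1-y_0)^2\le1\le2\eta$. Thus $\sum_i(Y_i-y_{i-1})^2\le2nV_t(x)+2\eta$, and (b) follows from \eqref{eq:O}.
\end{proof}

Now fix $\tau\in(t_0,t_1]$ and freeze the samples at times after $\tau$ at arbitrary values. Put $m=\max_{t_0\le t\le\tau}m_t$; we may assume $m>0$. Order the remaining samples $e=(t,x,i)$ lexicographically. Let $\cF_e$ be generated by the samples up to and including $e$, and $\cF_{e-}$ by those before $e$. Let $\cF_t$ be generated by the samples up to time $t$.

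The next lemma bounds the quadratic variation of the conditional sensitivities. It is the reason that no dimension enters the theorem.

\begin{lemma}\label{lem:super}
Under any probability law $\tP$ of the remaining samples,
\[
\sum_{e=(t,x,i),\ t\le\tau}\tE\big(\tE[O_t(x)\mid\cF_e]-\tE[O_t(x)\mid\cF_{e-}]\big)^2\le4mHU .
\]
\end{lemma}

\begin{proof}
Fix $x$, and let $a_t=\tE[O_t(x)\mid\cF_t]$ and $b_t=\tE[O_t(x)\mid\cF_{t-1}]$. Both lie in $[0,m]$. By orthogonality of martingale increments, the $B$ terms with a given $(t,x)$ sum to at most $\tE(a_t-b_t)^2$.

The function $\phi(y)=2my-y^2$ is nonnegative, increasing and $2m$-Lipschitz on $[0,m]$. By \eqref{eq:O}, $(1-\eta)b_t\le a_{t-1}$, so $\phi(b_t)\le\phi(a_{t-1})+2m\eta b_t$. Since $b_t=\tE[a_t\mid\cF_{t-1}]$,
\[
\tE(a_t-b_t)^2=\tE\phi(b_t)-\tE\phi(a_t)\le\tE\phi(a_{t-1})-\tE\phi(a_t)+2m\eta\,\tE O_t(x).
\]
Sum over $t_0<t\le\tau$ and then over $x$. By \eqref{eq:O}, the total is at most
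$2m\,m_{t_0}+2m\eta\sum_tm_t\le2mU+2mHU\le4mHU$.
\end{proof}

\begin{lemma}\label{lem:conc}
With expectations taken over the samples at times up to $\tau$,
\[
\log\E\exp\{\lambda(Z-\E Z)\}\le108\,\lambda^2\,mUK^2/n\qquad\text{for all }\lambda\in\R .
\]
\end{lemma}

\begin{proof}
If $|\lambda|>n/m$, the left side is at most $|\lambda|U\le\lambda^2mU/n$, because $0\le Z\le U$. Assume therefore that $0<|\lambda|\le n/m$. Let $\tP$ have density $\exp(\lambda Z)/\E\exp(\lambda Z)$ with respect to the product law $\Prob$. We bound $\mathrm{KL}(\tP\,\|\,\Prob)$ one sample at a time.

Fix $e=(t,x,i)$ and the values of all earlier samples. This fixes $y=y_{t,i-1}(x)$. As functions of the value $\omega$ of sample $e$, define
\[
\Phi(\omega)=\lambda^{-1}\log\E[\exp(\lambda Z)\mid\cF_e],\qquad o(\omega)=\tE[O_t(x)\mid\cF_e],\qquad Y(\omega)=Y_{t,i}(x).
\]
Here the conditional expectations are given by integrating over the later samples. Let $Z'$ be obtained by replacing $\omega$ with $\omega'$. Under $\Prob$ the later samples are independent of sample $e$, so
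\[
\Phi(\omega)-\Phi(\omega')=-\lambda^{-1}\log\tE[\exp\{-\lambda(Z-Z')\}\mid\cF_e].
\]
For a bounded variable $D$, the map $\theta\mapsto\theta^{-1}\log\E\exp(\theta D)$ is nondecreasing. We use this with $-\lambda\le n/m$, then Lemma~\ref{lem:path}(a), and then $\exp(z)\le1+\sqrt3\,z$ for $z\in[0,1]$. This gives
\begin{equation}\label{eq:onesided}
\Phi(\omega)-\Phi(\omega')\le\frac mn\log\tE\Big[\exp\Big\{\frac{O_t(x)}m|Y(\omega)-Y(\omega')|\Big\}\Bigm|\cF_e\Big]\le\frac{\sqrt3}n\,o(\omega)\,|Y(\omega)-Y(\omega')| .
\end{equation}
Since $|Y(\omega')-y|\le1$, we also have
\begin{equation}\label{eq:three}
o(\omega)|Y(\omega)-Y(\omega')|\le o(\omega)|Y(\omega)-y|+o(\omega')|Y(\omega')-y|+|o(\omega)-o(\omega')| .
\end{equation}

Let $\tP_e$ be the conditional law of sample $e$ under $\tP$ given $\cF_{e-}$, with mean $\tE_e$ and variance $\Var_e$. For independent $\omega,\omega'\sim\tP_e$, the variance $\Var_e\Phi$ is the expectation of $(\Phi(\omega)-\Phi(\omega'))_+^2$. Hence \eqref{eq:onesided} and \eqref{eq:three} yield
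\begin{equation}\label{eq:var}
\Var_e\Phi\le\frac{18}{n^2}\Big(\tE_e[o^2(Y-y)^2]+\Var_eo\Big).
\end{equation}
The density of $\tP_e$ with respect to the original law $\Prob_e$ of the sample is proportional to $\exp(\lambda\Phi)$. By Lemma~\ref{lem:path}(a), the oscillation of $\lambda\Phi$ is at most $|\lambda|m/n\le1$. Using $\exp(z)\le1+z+z^2$ for $|z|\le1$, we obtain
\[
\mathrm{KL}(\tP_e\,\|\,\Prob_e)=\log\tE_e\exp\{-\lambda(\Phi-\tE_e\Phi)\}\le\lambda^2\Var_e\Phi .
\]

Now take $\tE$ and sum over $e$, using the chain rule for relative entropy. Since $o\le m$ and $(Y-y)^2$ is $\cF_e$-measurable, $\tE[o^2(Y-y)^2]\le m\,\tE[O_t(x)(Y-y)^2]$. So Lemma~\ref{lem:path}(b) bounds the sum of the first terms in \eqref{eq:var}, and Lemma~\ref{lem:super} bounds the sum of the second terms. Therefore
\[
\mathrm{KL}(\tP\,\|\,\Prob)\le\frac{18\lambda^2}{n^2}\,mU\Big(\frac n2+6H\Big)\le108\,\lambda^2mUK^2/n .
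\]
With $\Lambda(\lambda)=\log\E\exp\{\lambda(Z-\E Z)\}$, the left side equals $\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\lambda^2(\Lambda(\lambda)/\lambda)'$. Since $\Lambda(\lambda)/\lambda\to0$ as $\lambda\to0$, integration proves the claim for both signs of $\lambda$.
\end{proof}

Letting $t_0\to-\infty$ extends Lemma~\ref{lem:conc} to the stationary process, because the iterates converge uniformly. Let $\mathbf 1_x$ be a coordinate vector. We apply the lemma in three ways.
\begin{itemize}
\item Take $Z=q_t(x)$ and $\tau=t$. Then $m=U=1$, which gives \eqref{eq:last} for $u=\pm\mathbf 1_x$.
\item Take $Z=T^{-1}\sum_{t=1}^Tq_t(x)$ and $\tau=T$. Then $U=1$ and $m\le\ell/T$. Since $\ell/n=H/B$, this gives \eqref{eq:avg} for $u=\pm\mathbf 1_x$.
\item Take $Z=q_t(x)$ and $\tau=t-j$. Then $U=1$ and $m=\rho^j$. So, conditionally on the samples at times $t-j+1,\dots,t$, the bound of the lemma is $108\lambda^2\rho^jK^2/n$.
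\end{itemize}
By convexity of the exponential, each bound extends from the vectors $\pm\mathbf 1_x$ to their convex hull $\{\|u\|_1\le1\}$. This proves statement 2.

\subsection{Brownian approximation}

We use the following theorem of \citet{sakhanenko1985}; see also \citet{zaitsev2013}. Let $p>2$, and let $\chi_1,\dots,\chi_J$ be independent centered variables in $L^p$. They can be coupled with independent centered normal variables $\chi_j'$ of the same variances so that
\begin{equation}\label{eq:sakh}
\Big\|\max_{j\le J}\Big|\sum_{i\le j}(\chi_i-\chi_i')\Big|\Big\|_p\le Cp^2\Big(\sum_{j\le J}\E|\chi_j|^p\Big)^{1/p}.
\end{equation}

\paragraph{Step 1: dependence and covariance.}
Let $X_t=\sqrt n\,u^\top(q_t-\E q_t)/K$, so that
\begin{equation}\label{eq:scale}
u^\top W_T(r)=\frac{KH^{3/2}}{\ell\sqrt N}\sum_{t\le rT}X_t ,
\end{equation}
where sums over $t$ start at $1$. Let $X_t^{(j)}$ be the conditional expectation of $X_t$ given the samples at times $t-j+1,\dots,t$, with $X_t^{(0)}=0$. The third application of Lemma~\ref{lem:conc} gives
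\begin{equation}\label{eq:dep}
\|X_t-X_t^{(j)}\|_p\le C\sqrt p\,\rho^{j/2}\qquad(j\ge0,\ p\ge2).
\end{equation}
Since $X_j^{(j)}$ is independent of $X_0$, we have $|\Cov(X_0,X_j)|\le C\rho^{j/2}$. The same argument applies to cross-covariances of coordinates, so the series defining $\Sigma$ converges absolutely. By \eqref{eq:avg},
\[
u^\top\Sigma u=\lim_{T\to\infty}BT\Var(u^\top\bar Q_T)\le216K^2H^3 .
\]
Define $\sigma\ge0$ by $\ell\sigma^2=\sum_{j\in\mathbb Z}\Cov(X_0,X_j)$. Then $u^\top\Sigma u=K^2H^3\sigma^2$, and so $\sigma\le C$.

\paragraph{Step 2: truncation.}
Set $p=\log N>2$, $g=\lceil4\ell p\rceil$ and $J=\lceil T/(3g)\rceil$. Then $\rho^{g/2}\le N^{-2}$, $g\le5\ell p$ and $J\le N$. In particular, the maximum of $J+1$ variables has $L^p$ norm at most $C$ times the largest of their $L^p$ norms.

Let $\varepsilon_j$ be the collection of samples at times in $((j-1)g,jg]$. The $\varepsilon_j$ are i.i.d. Define
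\[
\xi_j=\sum_{(j-1)g<t\le jg}X_t^{(g)},\qquad\Gamma_j=\xi_{3j-2}+\xi_{3j-1}+\xi_{3j}.
\]
Each $\xi_j$ is the same centered function of $(\varepsilon_{j-1},\varepsilon_j)$, and $\|\xi_j\|_p\le Cg\sqrt p\le C\ell p^{3/2}$. Apply \eqref{eq:dep} with $j=g$ on the complete blocks of length $3g$, and with $j=0$ on the last incomplete one. The triangle inequality gives
\begin{equation}\label{eq:trunc}
\Big\|\max_{k\le T}\Big|\sum_{t\le k}X_t-\sum_{j\le k/(3g)}\Gamma_j\Big|\Big\|_p\le CT\sqrt p\,N^{-2}+Cg\sqrt p\le C\ell p^{3/2}.
\end{equation}

Let $\ell\sigma_g^2$ be the long-run variance of $(X_t^{(g)})$, and let $E_t=X_t-X_t^{(g)}$. Subtracting from $E_j$ its conditional expectation given the samples at times $1,\dots,j$ leaves $X_j-X_j^{(\max\{j,g\})}$. Hence $|\Cov(E_0,E_j)|\le CN^{-2}\rho^{j/2}$, and the long-run variance of $(E_t)$ is at most $C\ell N^{-2}$. The triangle inequality in $L^2$ then gives
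\begin{equation}\label{eq:sig}
|\sigma-\sigma_g|\le C/N .
\end{equation}

\paragraph{Step 3: conditional Gaussian approximation.}
Following \citet{berkes2014}, condition on the $\sigma$-field $\cG$ generated by $(\varepsilon_{3j})_{j\ge0}$. The $\Gamma_j$ are then independent. Write
\[
\Gamma_1=\big\{\xi_1+\E[\xi_2\mid\varepsilon_1]\big\}+\big\{\xi_3+\xi_2-\E[\xi_2\mid\varepsilon_1]\big\}.
\]
The first bracket is a function of $(\varepsilon_0,\varepsilon_1)$. Denote its mean and variance given $\cG$ by $a_+(\varepsilon_0)$ and $b_+(\varepsilon_0)$. The second bracket is a function of $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$. Denote its mean and variance given $\cG$ by $a_-(\varepsilon_3)$ and $b_-(\varepsilon_3)$. Its mean given $\cG$ and $\varepsilon_1$ is $\E[\xi_3\mid\varepsilon_3]$, which does not depend on $\varepsilon_1$. So the two brackets are uncorrelated given $\cG$. It follows that
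\[
\E[\Gamma_j\mid\cG]=a_+(\varepsilon_{3j-3})+a_-(\varepsilon_{3j}),\qquad
\Var(\Gamma_j\mid\cG)=b_+(\varepsilon_{3j-3})+b_-(\varepsilon_{3j}).
\]
Take independent standard normal variables $G_j^\pm$, independent of $\cG$, and set
\[
\zeta_j^\pm=a_\pm(\varepsilon_{3j})+b_\pm(\varepsilon_{3j})^{1/2}G_j^\pm .
\]
These are centered, and conditional Jensen gives $\|\zeta_j^\pm\|_p\le C\sqrt p\,\|\xi_1\|_p\le C\ell p^2$.

Given $\cG$, the variables $\zeta_{j-1}^++\zeta_j^-$ are independent and normal, with the same means and variances as the $\Gamma_j$. Apply \eqref{eq:sakh} conditionally and integrate its $p$-th power. This is legitimate because optimal couplings can be chosen measurably in the conditioning variable \citep[Corollary 5.22]{villani2009}. We obtain a coupling with
\begin{equation}\label{eq:cond}
\Big\|\max_{j\le J}\Big|\sum_{i=1}^j(\Gamma_i-\zeta_{i-1}^+-\zeta_i^-)\Big|\Big\|_p\le C\ell p^{7/2}.
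\end{equation}

\paragraph{Step 4: unconditional Gaussian approximation.}
The variables $\zeta_j=\zeta_j^++\zeta_j^-$ are i.i.d., and
\[
\sum_{i=1}^j(\zeta_{i-1}^++\zeta_i^-)=\sum_{i=1}^j\zeta_i+\zeta_0^+-\zeta_j^+ .
\]
For every $j\ge1$ the left side has the same variance as $\sum_{i\le j}\Gamma_i$. Dividing by $j$ and letting $j\to\infty$ shows that $\Var\zeta_1=3g\ell\sigma_g^2$. The boundary terms satisfy $\|\max_{j\le J}|\zeta_0^+-\zeta_j^+|\|_p\le C\ell p^2$. By \eqref{eq:sakh}, there is a standard Brownian motion $M$ with
\begin{equation}\label{eq:uncond}
\Big\|\max_{j\le J}\Big|\sum_{i=1}^j\zeta_i-\sigma_g\sqrt{\ell T}\,M(3gj/T)\Big|\Big\|_p\le C\ell p^4 .
\end{equation}
The largest oscillation of $\sigma_g\sqrt{\ell T}M$ over the $J$ grid intervals has $L^p$ norm at most $C\sqrt{p\ell g}\le C\ell p$. By \eqref{eq:sig}, replacing $\sigma_g$ with $\sigma$ on $[0,1]$ costs at most $C\sqrt{p\ell T}/N\le C\ell$. Gluing the couplings in \eqref{eq:cond} and \eqref{eq:uncond} and adding \eqref{eq:trunc}, we find
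\[
\Big\|\sup_{0\le r\le1}\Big|\sum_{t\le rT}X_t-\sigma\ell\sqrt N\,M(r)\Big|\Big\|_p\le C\ell p^4 .
\]
By \eqref{eq:scale}, this is \eqref{eq:rate}.

\paragraph{Step 5: joint convergence and initialization.}
Fix the MDP, $\eta$ and $B$. By \eqref{eq:rate}, each coordinate of $W_T$ has a continuous weak limit, so $W_T$ is tight. By \eqref{eq:rate} and the Cram\'er--Wold device, $W_T(r)-W_T(r')$ converges to a centered normal vector with covariance $(r-r')\Sigma$ for $r'<r$. Restarting the recursion from $0$ at time $\lfloor r'T\rfloor$ changes this increment by at most $\sqrt{B/T}\,H\ell\to0$ in the maximum norm. Restarted increments over disjoint intervals are independent. This identifies the limit as a Brownian motion with covariance $\Sigma$.

By contraction, changing the initial value changes $W_T$ uniformly by $O(T^{-1/2})$. If the recursion starts in $[0,H]^d$ and $k$ steps are discarded, the difference from the stationary $W_T$ is at most
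\[
\sqrt{B/T}\,H\ell\rho^k\le H^{3/2}\sqrt{n/N}\,\exp(-k/\ell).
\]
For $k\ge(\ell/2)\log n$, this is at most $H^{3/2}/\sqrt N$ and is absorbed in \eqref{eq:rate}. \qed

\section{Proofs of Corollary~\ref{cor:sup} and Theorem~\ref{thm:rs}}

\paragraph{Corollary~\ref{cor:sup}.}
Suppose that each of $k$ variables has log-moment generating function at most $\beta\lambda^2$. Then their maximum has mean at most $2\sqrt{\beta\log k}$, and it exceeds $2\sqrt{\beta\log(k/\delta)}$ with probability at most $\delta$. Since $2\sqrt{108}<21$, the first and last claims follow from \eqref{eq:last} and \eqref{eq:avg}, together with Jensen's inequality and the triangle inequality.

By stationarity and convexity, $\mu=\E\cT(Q_t)\ge\cT(\mu)$. Iterating the monotone contraction $\cT$ gives $\mu\ge Q^*$. The identity $\mu=\E\cT(Q_t)$ also gives
\[
\|\mu-Q^*\|_\infty\le\gamma\|\mu-Q^*\|_\infty+\max_s\E\max_a(Q_t-\mu)(s,a).
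\]
The last term is at most $21KH\sqrt{\eta\log|\cA|/B}$, which proves the bound on the bias. \qed

\paragraph{Theorem~\ref{thm:rs}.}
For a bounded measurable path $f$ on $[0,1]$, let
\[
F(f)=|f(1)|-z_\alpha\Big(\int_0^1\{f(r)-rf(1)\}^2dr\Big)^{1/2}.
\]
Define $F_T$ in the same way, with $(\lfloor rT\rfloor/T)f(1)$ in place of $rf(1)$. Put $f_T(r)=\Sigma_{xx}^{-1/2}W_T(r)(x)$. Then $\mu(x)\in I_T$ if and only if $F_T(f_T)\le0$, and $\Prob\{F(M)\le0\}=1-\alpha$.

The functional $F_T$ is $(1+2z_\alpha)$-Lipschitz in the supremum norm, and $|F_T(M)-F(M)|\le z_\alpha|M(1)|/T$. Using \eqref{eq:rate}, $T\ge N$ and $\Sigma_{xx}\le216K^2H^3$, we get for $p=\log N$
\[
\|F_T(f_T)-F(M)\|_p\le\beta:=C(1+z_\alpha)\Big(\frac{K^2H^3}{\Sigma_{xx}}\Big)^{1/2}\frac{\log^4N}{\sqrt N}.
\]
By Markov's inequality, the difference exceeds $3\beta$ in absolute value with probability at most $3^{-p}\le1/N$. Since $M(1)$ is independent of the Brownian bridge, $F(M)$ has a density bounded by $1$. The coverage error is therefore at most $3\beta+1/N\le C\beta$. \qed

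\section{Proofs of Propositions~\ref{prop:one} and~\ref{prop:two}}

Write $\epsilon=1/576$, so that $\nu=\epsilon h$. In both problems the stationary $q_t$ vanishes at inactive pairs, and
\[
q^\circ:=hQ^*(x)=\frac{h}{h+\gamma\nu}\ge\frac12 .
\]
For an active action $a$, let $D_t(a)$ be the fraction of its $B$ samples at time $t$ that lead to state $0$. Then
\begin{equation}\label{eq:ex}
q_t(1,a)=(1-\eta)q_{t-1}(1,a)+\eta h+\eta\gamma\{1-D_t(a)\}v_{t-1}(1).
\end{equation}

\paragraph{Proposition~\ref{prop:one}.}
Here $z_t:=q_t(x)=v_t(1)$. With $\theta=\eta(h+\gamma\nu)$, which satisfies $\eta h\le\theta\le\min\{1,2\eta h\}$, equation \eqref{eq:ex} reads
\[
z_t-q^\circ=(1-\theta)(z_{t-1}-q^\circ)+\eta\gamma\{\nu-D_t(1)\}z_{t-1}.
\]
The last term is a martingale difference, so $\E z_t=q^\circ$. Its variance is
\[
s^2=\frac{\eta^2\gamma^2\nu(1-\nu)\E z_t^2}{B}\in\Big[\frac{\eta^2\nu}{32B},\frac{\eta^2\nu}{B}\Big].
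\]
Consequently
\begin{equation}\label{eq:z}
\frac{\epsilon}{128n}\le\Var z_t=\frac{s^2}{\theta(2-\theta)}\le\frac\epsilon n,\qquad
\Sigma_{xx}=\frac{BH^2s^2}{\theta^2}\ge\frac{\epsilon H^3}{128}.
\end{equation}
For the last claim, take $r=b/N$ with $b\in(0,1)$. The sum defining $W_T(r)$ has at most $b\ell$ terms. By \eqref{eq:z},
\[
\E|W_T(r)(x)|\le bH^{3/2}N^{-1/2},\qquad\E|\Sigma_{xx}^{1/2}M(r)|\ge c\sqrt b\,H^{3/2}N^{-1/2}.
\]
Choosing $b$ to be a small universal constant finishes the proof. \qed

\paragraph{Proposition~\ref{prop:two}.}
Write $v_t=v_t(1)$. Drive the process $z_t$ above with the samples of action $1$. Monotonicity of the update gives $v_t\ge z_t$, so $\E(q^\circ-v_t)_+\le\sqrt{\epsilon/n}$ by \eqref{eq:z}.

Let $\chi_k=D_{-k}(2)-D_{-k}(1)$. By \eqref{eq:ex},
\[
\Delta:=q_0(1,1)-q_0(1,2)=\gamma\sum_{k\ge0}\eta(1-\eta)^k\chi_kv_{-k-1}.
\]
Put $j=\lceil1/\eta\rceil$ and $G=\sum_{k<j}\chi_k$. Let $f_k$ be the conditional expectation of $\chi_k\operatorname{sign}(G)$ given the samples up to time $-k-1$. For $k\ge j$, independence gives $f_k=0$. For $k<j$, we have $0\le f_k\le2\nu$, because $\chi_k$ is centered, $\operatorname{sign}(G)$ is nondecreasing in $\chi_k$, and $\E|\chi_k|\le2\nu$. Exchangeability gives $\E f_k=\E|G|/j$. Hence, for $k<j$,
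\begin{equation}\label{eq:fk}
\E[f_kv_{-k-1}]\ge q^\circ\E f_k-2\nu\,\E(q^\circ-v_{-k-1})_+\ge\frac{\E|G|}{2j}-\frac{\nu}{12\sqrt n}.
\end{equation}

The variable $BG$ is a sum of $jB$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance $\varsigma^2$ is at least $jB\nu$, and its fourth moment is at most $\varsigma^2+3\varsigma^4$. H\"older's inequality gives
\[
\E|BG|\ge\frac{\varsigma^3}{(\varsigma^2+3\varsigma^4)^{1/2}}\ge\tfrac12\min\{\varsigma^2,\varsigma\}.
\]
Let $\delta=\min\{1,\sqrt{H/n}\}$, and note that $\delta\ge n^{-1/2}$. Since $jB\nu\le2n/H$, we obtain $\E|G|/j\ge\nu\delta/3$. So the right side of \eqref{eq:fk} is at least $\nu\delta/12$. As $\sum_{k<j}\eta(1-\eta)^k\ge1/2$,
\[
\E|\Delta|\ge\E[\Delta\operatorname{sign}(G)]\ge\nu\delta/48 .
\]
By symmetry, $\E v_0=\E q_0(x)+\E|\Delta|/2$. Taking expectations in \eqref{eq:ex} now gives
\[
(h+\gamma\nu)\{\E q_0(x)-q^\circ\}=\gamma(1-\nu)\,\E|\Delta|/2 .
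\]
Thus $\E q_0(x)-q^\circ\ge c\delta$, and multiplying by $H$ proves the claim. \qed

\end{document}
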